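# Conformalized Multiple Testing after Selection: A Proof by Counting Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Huo, Peng and Zou showed that, after a strongly stable selection, selective conformal p-values are valid and the Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR). We derive both conclusions from one deterministic inequality, obtained by swapping a test point with each labeled point. The only probabilistic step is to take expectations. The proof uses no conditioning, leave-one-out rejection set, positive dependence theorem or martingale, and tied scores need no separate treatment. It gives the original bound and requires only exchangeable data. We take strong stability in the sense used by the original proof, which includes two properties that the printed definition omits. Counterexamples show that the theorem is false without either one.

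## 1 Introduction

Predictive models are often used to search a large pool for a few interesting individuals, and the pool is often screened first. Screening changes the distribution of the remaining scores and makes the number of hypotheses random. An error guarantee has to account for both effects.

Let $Z_i=(X_i,Y_i)$. The labeled set $\mathcal D_c$ is indexed by $\mathcal C=\{1,\dots,n\}$. The test set $\mathcal D_u$, whose responses are hidden, is indexed by $\mathcal U=\{n+1,\dots,n+m\}$. Given a target region $\mathcal A$, call unit $i$ *null* if $Y_i\notin\mathcal A$, and write $\mathcal C_0$ and $\mathcal U_0$ for the null indices in the two sets. A selection rule retains $\hat{\mathcal S}_u\subseteq\mathcal U$, and a testing procedure rejects $\hat{\mathcal R}_u\subseteq\hat{\mathcal S}_u$. The error criterion is

$$
\mathrm{FDR}=\mathbb E\left[\frac{|\hat{\mathcal R}_u\cap\mathcal U_0|}{1\vee|\hat{\mathcal R}_u|}\right].
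$$

Wang et al. [17] screen the labeled data by the same rule, calibrate conformal p-values on the surviving nulls, and apply BH [4]. Their main result, Theorem 3.2, gives a finite-sample guarantee for strongly stable rules. This paper gives a simpler proof of it.

### 1.1 Our contributions

- We prove both conclusions of the theorem from a single counting inequality. The complete argument is in Appendices A.1–A.3 and invokes no outside result.
- The argument covers tied scores and exchangeable data. It also covers both normalizations of BH in [17]: by $m$ in their algorithm, and by $|\hat{\mathcal S}_u|$ in their proof.
- We make explicit two properties that the original proof treats as part of strong stability, and we determine which conclusions survive without them.

### 1.2 Connections to existing works

**Multiple testing** Our key inequality has the form of the dependency control condition of Blanchard and Roquain [6], and the passage from it to the FDR is their self-consistency argument. They also treat thresholds that are nonincreasing functions of one superuniform variable. Examining the largest score that passes a test is the standard way to validate rank p-values; see Harrison [10] for a weighted version.

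**Conformal inference** We know three routes to FDR control for conformal p-values without selection.

1. The *positive dependence* route proves positive regression dependence [3, 15, 1] and then applies the theorem of Benjamini and Yekutieli [5].
2. The *threshold* route rewrites BH as a stopping rule on the scores and then uses martingales or e-values [18, 16, 14].
3. The *leave-one-out* route conditions on unordered scores and compares BH with an auxiliary run on altered p-values [12, 15]; see also [11]. A recent direct version by Choi [7, Appendix D] allows ties. It orders the scores with auxiliary random marks, shows that the other p-values increase with the rank of the test score, and uses the BH identity for setting one p-value to zero.

This monotonicity also underlies the positive dependence theorem of Marandon et al. [15], and we borrow it. The arguments of [15] and [7] are the closest to ours.

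**Selective inference** Selection of calibration points was studied by Bao et al. [2] and Gazin et al. [9]. Jin and Ren [13] use swaps of labeled and test points to obtain coverage given selection. Deng and Fu [8, Theorem 7] treat a random set of hypotheses, assuming validity and positive dependence conditionally on that set.

The proof in [17] takes the leave-one-out route. It needs modified p-values, two invariance claims for the BH rejection set, a measurability claim, a quantile lemma and a conditional exchangeability calculation, and it assumes there are no ties. The other arguments above would first need a reduction to the problem without selection.

Our simplification is to apply the monotonicity directly to the $n+1$ swapped data sets and add up. One sum then handles the selection event, the random number of hypotheses and the dependence among the p-values. No reduction, conditional rank distribution or auxiliary rejection set is needed.

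## 2 Methodology

### 2.1 Recap: selective conformal p-values

Let $V_i$ be a fixed real-valued function of $X_i$, with small values counting against the null. A selection rule $\mathbf S=\mathbf S_{\mathcal D_c,\mathcal D_u}$ is a map from covariates to $\{0,1\}$, built from the two unordered data sets. All maps are measurable. Put

$$
\hat{\mathcal S}_c=\{i\in\mathcal C:\mathbf S(X_i)=1\},\qquad
\hat{\mathcal S}_u=\{j\in\mathcal U:\mathbf S(X_j)=1\},\qquad
\mathcal H=\hat{\mathcal S}_u\cap\mathcal U_0 .
$$

The selective conformal p-values of [17] are

$$
p_j=\frac{1+|\{i\in\hat{\mathcal S}_c\cap\mathcal C_0:V_i\le V_j\}|}{1+|\hat{\mathcal S}_c\cap\mathcal C_0|},\qquad j\in\hat{\mathcal S}_u. \tag{1}
$$

We write $\mathbf p=(p_\ell)_{\ell\in\hat{\mathcal S}_u}$.

### 2.2 The testing procedure

Fix $\alpha\in(0,1)$ and one of the normalizations $d=|\hat{\mathcal S}_u|$ or $d=m$. The BH procedure computes

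$$
\hat r=\max\bigl\{r\in\mathbb Z_{\ge0}:|\{\ell\in\hat{\mathcal S}_u:p_\ell\le\alpha r/d\}|\ge r\bigr\},\qquad
\hat{\mathcal R}_u=\{\ell\in\hat{\mathcal S}_u:p_\ell\le\alpha\hat r/d\}. \tag{2}
$$

Nothing is rejected if $\hat{\mathcal S}_u$ is empty, and we set $0/0=0$.

## 3 Theoretical guarantee

Strong stability compares $\mathbf S$ with a perturbed rule $\mathbf S^j$ of one of two kinds:

- (Leave out) $\mathbf S^j=\mathbf S_{\mathcal D_c\cup\{Z_j\},\,\mathcal D_u\setminus\{Z_j\}}$.
- (Replace) $\mathbf S^j=\mathbf S_{\mathcal D_c,\,(\mathcal D_u\setminus\{Z_j\})\cup\{z\}}$, where $z$ is fixed.

**Definition 3.1** (Strong stability). The rule $\mathbf S$ is strongly stable if, for one of the two kinds, the following hold for every $j\in\mathcal U$ and every data set.

- **(S1)** If $j\in\hat{\mathcal S}_u$, then $\mathbf S(X_i)=\mathbf S^j(X_i)$ for all $i\in\mathcal C\cup\mathcal U$.
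- **(S2)** $j\in\hat{\mathcal S}_u$ if and only if $\mathbf S^j(X_j)=1$.
- **(S3)** Permuting $(Z_i)_{i\in\mathcal C\cup\{j\}}$ does not change $\mathbf S^j$.

Only (S1) is displayed in Definition 3.1 of [17], but the proof there uses all three. Its Appendix F.4 replaces $\mathbf S$ by a rule determined by the unordered set $[Z_i:i\in\mathcal C\cup\{j\}]$ and the other test points, which is (S3). It also makes this replacement inside the indicator that $j$ is selected, which is (S2).

Property (S3) is automatic for the leave-out kind, and for the replace kind when the rule uses only test data. Sections 3.1 and 3.2 verify the definition for both families to which [17] applies the theorem. Section 3.3 shows that neither (S2) nor (S3) can be dropped.

**Theorem 3.2** ([17, Theorem 3.2]). *Let $Z_1,\dots,Z_{n+m}$ be i.i.d., or merely exchangeable, and let $\mathbf S$ be strongly stable. For every $j\in\mathcal U$ with $\Pr(j\in\mathcal H)>0$ and every $t\ge 0$,*

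$$
\Pr(p_j\le t\mid j\in\hat{\mathcal S}_u,\ j\in\mathcal U_0)\le t. \tag{3}
$$

*For either choice of $d$, procedure (2) satisfies*

$$
\mathrm{FDR}\le\alpha\,\mathbb E\left[\frac{|\hat{\mathcal S}_u\cap\mathcal U_0|}{|\hat{\mathcal S}_u|}\right], \tag{4}
$$

*and in particular $\mathrm{FDR}\le\alpha$.*

The idea is to let each point of $\mathcal C\cup\{j\}$ take a turn in test position $j$. Suppose that $b$ turns give a selected null, and that $g\ge1$ of these give a rejection. Among those $g$ turns, the one with the largest score has p-value at least $g/b$, so its rejection threshold is at least $g/b$. Placing a smaller score in position $j$ can only lower the p-values, and hence can only raise the threshold. Thus all $g$ thresholds are at least $g/b$, and their reciprocals sum to at most $b$. Taking expectations gives (3) for a constant threshold and (4) for the BH threshold.

### 3.1 Joint-exchangeable selection

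A rule is joint-exchangeable if it depends only on the unordered pool $\mathcal D_c\cup\mathcal D_u$. Fixed thresholds and pooled quantiles are examples.

**Proposition 3.3** (cf. [17, Proposition 3.4]). *Every joint-exchangeable rule satisfies (S1)–(S3) with the leave-out kind.*

### 3.2 Top-K/Quantile selection

Let $T_i=T(X_i)$ be a real selection score and let $1\le K<m$. The top-$K$ rule is $\mathbf S(x)=\mathbb 1\{T(x)<\tau\}$, where $\tau$ is the $(K+1)$-th smallest of $(T_\ell)_{\ell\in\mathcal U}$. As in [17], the replacement point $z$ is given selection score $-\infty$.

**Proposition 3.4** (cf. [17, Proposition 3.5]). *The top-$K$ rule satisfies (S1)–(S3) with the replace kind, even when selection scores are tied.*

### 3.3 The literal reading of strong stability

The next result settles each assertion of the theorem when only the printed condition is imposed.

**Proposition 3.5.** *Suppose that the data are i.i.d. and only (S1) is assumed.*

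*(i) For the leave-out kind with $d=m$, one still has $\mathrm{FDR}\le\alpha$.*

*(ii) Every other assertion can fail. Namely, (3) and (4) can fail for either kind and either $d$. The bound $\mathrm{FDR}\le\alpha$ can fail for the replace kind with either $d$, and for the leave-out kind with $d=|\hat{\mathcal S}_u|$.*

*(iii) Theorem 3.2 becomes false if just one of (S2) and (S3) is omitted.*

## 4 Limitations and discussions

The proof relies on all selected test points sharing one calibration set, since this makes their p-values move together under a swap. The adaptive p-values that [17] proposes for weakly stable rules use a different calibration set for each test point. They lie outside Theorem 3.2, and we make no claim about BH applied to them. Distribution shift is also excluded, because the swapped data sets would no longer have the same law.

## A Technical proofs

### A.1 Auxiliary lemma

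**Lemma A.1.** *Let the data be exchangeable, and let (S1)–(S3) hold for a given $j\in\mathcal U$. Let $w\ge0$ be a function of $\hat{\mathcal S}_u$. For each value of $\hat{\mathcal S}_u$, let $h(\mathbf p)>0$ be nonincreasing in every coordinate of $\mathbf p$. Then*

$$
\mathbb E\left[w\,\frac{\mathbb 1\{j\in\mathcal H,\ p_j\le h(\mathbf p)\}}{h(\mathbf p)}\right]\le\mathbb E\bigl[w\,\mathbb 1\{j\in\mathcal H\}\bigr], \tag{5}
$$

*where both integrands are zero when $j\notin\mathcal H$.*

### A.2 Proof of Theorem 3.2

For $t>0$, taking $w=1$ and $h=t$ in (5) gives (3). The case $t=0$ holds because $p_j>0$.

For (4), take $w=\alpha/d$ and $h=\alpha(1\vee\hat r)/d$. Raising a p-value can only remove admissible values of $r$ in (2), so $h$ is nonincreasing. Also by (2), $|\hat{\mathcal R}_u|\ge\hat r$, and every rejected $j$ has $p_j\le h$. Since $w/h=1/(1\vee\hat r)$, inequality (5) yields

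$$
\mathbb E\left[\frac{\mathbb 1\{j\in\hat{\mathcal R}_u\cap\mathcal U_0\}}{1\vee|\hat{\mathcal R}_u|}\right]\le\alpha\,\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal H\}}{d}\right]. \tag{6}
$$

Sum over $j\in\mathcal U$ and use $d\ge|\hat{\mathcal S}_u|$. ∎

### A.3 Proof of Lemma A.1

For $k\in\mathcal C\cup\{j\}$, let *data set $k$* be the data with $Z_j$ and $Z_k$ interchanged. By (S3), these $n+1$ data sets share the same rule $\mathbf S^j$. In terms of the original data, define

$$
B=\{i\in\mathcal C\cup\{j\}:\mathbf S^j(X_i)=1,\ Y_i\notin\mathcal A\},\qquad F(v)=|\{i\in B:V_i\le v\}|.
$$

By (S2), the event $j\in\mathcal H$ occurs in data set $k$ exactly when $k\in B$. For such $k$, (S1) shows that the selected null calibration scores are $(V_i)_{i\in B\setminus\{k\}}$ and that the selected test set is $\{j\}\cup\{\ell\in\mathcal U\setminus\{j\}:\mathbf S^j(X_\ell)=1\}$. The latter does not depend on $k$, so $w$ takes a common value $w_0$. By (1), the p-values in data set $k\in B$ are

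$$
p_j^{(k)}=\frac{F(V_k)}{|B|},\qquad p_\ell^{(k)}=\frac{F(V_\ell)+\mathbb 1\{V_k>V_\ell\}}{|B|}\quad(\ell\ne j).
$$

Each is nondecreasing in $V_k$, so $h_k:=h(\mathbf p^{(k)})$ is nonincreasing in $V_k$ as $k$ ranges over $B$.

Let $G=\{k\in B:p_j^{(k)}\le h_k\}$. If $G$ is nonempty, choose $a\in G$ with the largest score. Then every $k\in G$ satisfies

$$
h_k\ \ge\ h_a\ \ge\ \frac{F(V_a)}{|B|}\ \ge\ \frac{|G|}{|B|}.
$$

Hence, whether or not $G$ is empty,

$$
\sum_{k\in G}\frac{w_0}{h_k}\ \le\ \sum_{k\in B}w_0 .
$$

The two sides are the two integrands of (5), each summed over the $n+1$ data sets. These data sets all have the same law. Taking expectations and dividing by $n+1$ proves (5). ∎

### A.4 Proof of Proposition 3.3

Moving $Z_j$ to the labeled set leaves the pool unchanged. So $\mathbf S^j=\mathbf S$, which gives (S1) and (S2). Permutations also leave the pool unchanged, which gives (S3). ∎

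### A.5 Proof of Proposition 3.4

The threshold $\tau^j$ of $\mathbf S^j$ is the $K$-th smallest of $(T_\ell)_{\ell\in\mathcal U\setminus\{j\}}$, so (S3) holds. Each of the conditions $T_j<\tau$ and $T_j<\tau^j$ says that at most $K-1$ other test points have $T_\ell\le T_j$. This gives (S2). When these conditions hold, inserting $T_j$ moves $\tau^j$ from position $K$ to position $K+1$ in the sorted list. Thus $\tau=\tau^j$, which gives (S1). ∎

### A.6 Proof of Proposition 3.5

For (i), fix $j$ and run the procedure with $\mathbf S^j$ in place of $\mathbf S$. This rule may use $Y_j$, which does not affect the proof of Lemma A.1. Taken as its own perturbed rule, it satisfies (S1)–(S3) at $j$, so (6) bounds the contribution of $j$ to its FDR by $\alpha/m$. By (S1), this run agrees with the original run whenever $j\in\hat{\mathcal S}_u$. Otherwise $j$ contributes nothing to the original run. Its original contribution is therefore also at most $\alpha/m$, and summing over $j$ proves (i).

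For (ii) and (iii), let every unit be null, let $V_i=X_i$ be i.i.d. uniform on $[0,1]$, and let $\alpha=1/2$.

*Example 1: either kind, without (S2).* Take $n=m=1$. Let $\mathbf S\equiv1$ if no test covariate exceeds $1/2$, and $\mathbf S\equiv0$ otherwise. Leaving out the test point, or replacing its covariate by $0$, gives $\mathbf S^2\equiv1$. So (S1) and (S3) hold. Selection has probability $1/2$. For either $d$, rejection occurs exactly when $X_2\le1/2$ and $X_2<X_1$, which has probability $3/8$. Thus $\Pr(p_2\le1/2\mid 2\in\mathcal H)=3/4$, contradicting (3). The FDR is $3/8$, while the right side of (4) is $1/4$.

*Example 2: the replace kind, without (S3).* Take $n=2$, $m=1$ and $\mathbf S(x)=\mathbb 1\{x\ne\min(X_1,X_2)\}$. The rule ignores the test data, so (S1) and (S2) hold. Almost surely it selects exactly the test point and the larger labeled point. For either $d$,

$$
\mathrm{FDR}=\Pr\bigl(X_3<\max(X_1,X_2)\bigr)=2/3>\alpha.
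$$

*Example 3: the leave-out kind, without (S2).* Take $n=1$, $m=2$ and $d=|\hat{\mathcal S}_u|$. The rule selects nothing if two covariates in the pool coincide. Otherwise it selects all covariates in its labeled argument and, if its test argument has two points, the smaller test covariate. Moving the selected test point to the labeled set changes no decision, so (S1) holds. Almost surely $d=1$, and

$$
\mathrm{FDR}=\Pr\bigl(\min(X_2,X_3)<X_1\bigr)=2/3>\alpha.
$$

The three examples prove (ii), and the first two prove (iii). ∎
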